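# Resource-monotonicity in Connected Cake-cutting when the Cake Grows at Both Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval is to be divided among agents with additive valuations, each of whom needs a connected piece. Segal-Halevi and Sziklai gave a two-agent rule that is proportional, weakly Pareto-optimal (WPO) and resource-monotonic, provided that the cake grows only on the right. We ask what share a WPO resource-monotonic rule can guarantee if the cake may grow at either end. Throughout, a rule determines one utility for each agent.

For two agents the answer is exactly $1/3$. It is attained by the new *product-equitable* rule, which is anonymous and independent of the units of value. For $n\ge2$ agents the share is at most $n/(n^2+1)$, so proportionality is impossible. If population-monotonicity is required too, and there are infinitely many potential agents, then no positive share can be guaranteed, even in two-agent problems. Without population-monotonicity, the existence of a positive share for three or more agents remains open.

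## 1. Introduction

Monotonicity axioms require that the owners of a common resource gain and lose together. *Resource-monotonicity* (RM) says that nobody is harmed when the resource grows. *Population-monotonicity* (PM) says that nobody is harmed when another claimant withdraws.

Segal-Halevi and Sziklai (2018) studied these axioms for cake-cutting with connected pieces. They showed that each of them conflicts with the combination of proportionality and Pareto-optimality. With weak Pareto-optimality they found positive results. In particular, their *rightmost-mark* rule for two agents is proportional, WPO and RM.

In their definition, new cake always arrives on the right. They observe that the direction is immaterial for most of their results, the exception being the rightmost-mark rule. But this is the only one of their rules that combines efficiency, RM and a guaranteed share. The direction matters in applications too: a strip of land can be extended eastwards or westwards, and a shared facility can open earlier or close later. We therefore ask:

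> How large a share can an efficient rule guarantee, if nobody may be harmed when the cake grows at *either* end?

We call this requirement *two-sided resource-monotonicity* (2RM).

### 1.1 Results

All rules in this paper are essentially single-valued. We prove three negative results for rules that are WPO and 2RM.

- With two agents, no share above $1/3$ can be guaranteed (Theorem 5.1).
- With $n\ge2$ agents, no share above $n/(n^2+1)$ can be guaranteed (Theorem 5.2).
- If the rule is also PM and there are $2m$ potential agents, no share above $1/(m+1)$ can be guaranteed in two-agent problems (Theorem 5.3). With infinitely many potential agents, no positive share is possible. For anonymous rules, three potential agents suffice for this conclusion.

The main positive result is that the first bound is attained (Theorem 6.1). Define the *size* of an interval as the product of its values to the two agents. The product-equitable rule gives each agent the value of her worst interval of a common size, and makes that size as large as possible. It is WPO and 2RM, and it guarantees $1/3$ to both agents.

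The third bound depends on the second end of the cake. For growth on the right only, there is a WPO, RM and PM rule that guarantees $1/2$ in every two-agent problem (Proposition 6.1).

Sections 2 and 3 give the background and the model. Section 4 examines the known rules. Sections 5 and 6 contain the negative and the positive results, and Section 7 summarizes them.

## 2. Related Work

The closest work is Segal-Halevi and Sziklai (2018). For two agents with strictly positive densities, they prove that a proportional, WPO and RM rule must give the agent on the right exactly half. This theorem and its mirror image already exclude proportionality for two agents under WPO and 2RM. They do not tell whether any smaller share is attainable, and to our knowledge that question has not been studied.

Without connectivity there is no conflict: maximizing the product of the utilities is Pareto-optimal, envy-free, RM and PM (Segal-Halevi and Sziklai, 2019). In classical economies with non-additive preferences, Moulin and Thomson (1988) showed that efficiency and RM are incompatible with the equal-division lower bound.

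Recent work treats indivisible goods. Kawase et al. (2026) show that Pareto-optimality and envy-freeness up to a fixed number of goods exclude PM, and exclude RM for three or more agents. Huang and Teh (2026) study share guarantees for online algorithms that never reduce an agent's value. Such algorithms may use the order of arrival, whereas a division rule sees only the current resource.

### 2.1 Equitable divisions

Connected equitable divisions were studied by Cechlárová et al. (2013), among others. Raising the agents' claims along a monotone path until they stop being feasible is a standard idea in bargaining theory (Kalai, 1977; Thomson and Myerson, 1980). Expressing the claims through a reference bundle goes back to Pazner and Schmeidler (1978); see Berliant et al. (1992) for land division. Bogomolnaia and Moulin (2020) compare pieces by an exogenous measure of size.

The product-equitable rule draws on these ideas. Its path, however, changes with the cake, so its monotonicity needs a separate argument.

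## 3. Model

### 3.1 Cake-cutting

A *problem* consists of a finite set of agents, a cake $C=[0,c]$, and a value measure $v_i$ on $C$ for each agent $i$. The measures are non-negative, finite and absolutely continuous, and $V_i:=v_i(C)>0$. They are not normalized, and they may vanish on parts of the cake.

A *division* gives the agents pairwise disjoint intervals. Endpoints are ignored and cake may be discarded. A utility vector is *feasible* if some division gives every agent at least her coordinate. The feasible set is closed, since the endpoints of the pieces range over a compact set. By discarding cake, every non-negative feasible vector can be realized exactly.

A *rule* selects divisions for each problem, using no information from outside the cake. We consider *essentially single-valued* rules: all divisions selected for a problem give agent $i$ the same value $u_i$. A rule

- is *WPO* if no division gives every agent $i$ more than $u_i$;
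- *guarantees the share* $\alpha$ if always $u_i\ge\alpha V_i$ (it is *proportional* if this holds with $\alpha=1/n$);
- is *anonymous* if renaming the agents only renames their utilities;
- is *scale-invariant* if multiplying $v_i$ by a positive constant multiplies $u_i$ by that constant and leaves the other utilities unchanged.

Examples are given as tables whose columns are consecutive slices. Densities are constant on each slice unless stated otherwise.

### 3.2 Monotonicity

A *sub-cake* is an interval $[a,b]\subseteq C$ of positive value to every agent. It carries the restricted measures and is identified with $[0,b-a]$.

**Definition 3.1.** A rule is *2RM* if no agent's utility on a sub-cake exceeds her utility on the whole cake. It is *RM* if this holds for the sub-cakes of the form $[0,b]$.

**Definition 3.2.** A rule is *PM* if removing agents from a problem never lowers the utility of an agent who stays.

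**Remark 3.1.** The negative proofs use two deductions repeatedly.

- Under 2RM, a lower bound on an agent's utility passes to larger cakes, and an upper bound passes to sub-cakes.
- Under WPO, if some division gives every agent other than $i$ strictly more than the rule does, then the rule gives $i$ at least as much as that division does.

## 4. Two-sided monotonicity of known rules

Segal-Halevi and Sziklai (2018) propose four rules. The *exactly-proportional* rule gives each agent $V_i/n$; it is 2RM and PM but not WPO. The *relative-equitable* rule maximizes a common value of $u_i/V_i$; it is WPO, PM and proportional but not RM. The *absolute-equitable* rule maximizes a common value of $u_i$. It is WPO, 2RM and PM, but guarantees no positive share, since one agent's total may be far larger than another's.

The *rightmost-mark* rule cuts at the rightmost of the two agents' halving marks and gives the right piece to the owner of that mark. It is not 2RM:

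| | 1 | 2 | 3 |
|---|---|---|---|
| $v_A$ | 0 | 2 | 0 |
| $v_B$ | 4 | 0 | 2 |

On slices 2–3, Bob's mark is rightmost and Alice receives $2$. When slice 1 is added, Alice's mark is rightmost and she receives $1$.

**Remark 4.1.** If monotonicity is also required when cake is inserted in the *middle*, then no WPO rule for $n\ge2$ agents guarantees a positive share. Take $n$ slices, where slice $i$ is worth $1$ to agent $i$ and nothing to the others. By WPO, some agent receives her whole slice. At its center, insert a slice that is worthless to her and worth $M$ to everyone else. She must keep both halves, so each other agent receives at most $1$ out of $M+1$.

## 5. Negative Results

We begin with two agents.

**Theorem 5.1.** *No WPO and 2RM rule for two agents guarantees a share larger than $1/3$.*

*Proof.* Let $M$ be large and consider the following cake.

| | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
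|---|---|---|---|---|---|---|---|---|
| $v_A$ | 0 | $M+1$ | 0 | 1 | 0 | $M$ | 0 | $M$ |
| $v_B$ | $M$ | 0 | $M$ | 0 | 1 | 0 | $M+1$ | 0 |

Bob values slices 1–7 at $3M+2$, and Alice values slices 2–8 at $3M+2$. We show that one of them receives at most $M+2$ on the corresponding sub-cake.

Suppose Bob receives more than $M+2$ on slices 1–7. His piece meets at least two of the slices 1, 3, 7, so it contains slice 2 or contains slices 4–6. In both cases Alice receives at most $M+1$.

By 2RM she receives at most $M+1$ on slices 2–7. There, a cut after slice 4 gives each agent $M+2$. By WPO, Bob receives at least $M+2$.

By 2RM he receives at least $M+2$ on slices 2–8. There he has value only $M+1$ on each side of slice 6, so his piece contains that slice. This leaves Alice at most $M+2$.

Letting $M\to\infty$ completes the proof. ∎

Next we show that proportionality fails for every number of agents.

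**Theorem 5.2.** *For $n\ge2$ agents, no WPO and 2RM rule guarantees a share larger than $n/(n^2+1)$.*

*Proof.* Suppose some rule does. Consider the cake with slices
$$F_1,\dots,F_n,\ K,\ E_1,\dots,E_n .$$
Every agent values $K$ at $L=n^2-n$. Agent $i$ also values her two *private* slices, $F_i$ at $n+1-i$ and $E_i$ at $i$. She values nothing else. Let $J_k$ be the sub-cake from $F_k$ to $E_k$, and for $k<n$ let $I_k=J_k\cap J_{k+1}$.

Agent $k$ values $J_k$ at $n^2+1$, so
$$u_k(J_k)>n. \tag{1}$$
In every other case, an agent has exactly one private slice in $J_k$ or $I_k$, of some value $s\le n-1$. Her utility then exceeds $n(L+s)/(n^2+1)$. This is at least $s$, because $nL=n^2(n-1)\ge s(n^2-n+1)$.

So on each of these sub-cakes, every agent receives more than the value of any one of her private slices there. Every piece therefore contains a part of $K$ of positive length.

Consequently, on $J_k$ only the leftmost agent $f$ can obtain value from the $F$-slices, and only the rightmost agent $j\ne f$ can obtain value from the $E$-slices. If both do, then $j\le k\le f$, and together they obtain at most $(n+1-f)+j\le n$ there. If only one does, she obtains at most $n$ there. Hence
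$$\sum_i u_i(J_k)\le L+n=n^2. \tag{2}$$

On $I_k$ we can give the $F$-slices to agent $k+1$ and the $E$-slices to agent $k$, for values $n-k$ and $k$. If $\sum_i u_i(I_k)<n^2$, the amounts still needed to reach $u(I_k)$ are positive and sum to less than $L$. Then $K$ can be cut so that everybody is strictly better off, contrary to WPO. Hence $\sum_i u_i(I_k)\ge n^2$.

By 2RM, $u(I_k)$ is coordinatewise at most both $u(J_k)$ and $u(J_{k+1})$. By (2), the three vectors are equal. So all the $J_k$ have the same utility vector. By (1), each of its coordinates exceeds $n$, which contradicts (2). ∎

We now add population-monotonicity. The following lemma shows that in a certain two-agent conflict, the same measure cannot prevail under both assignments of the measures to the agents.

**Lemma 5.1.** *Let a cake consist of three consecutive intervals $P,Q,S$, and let $w,w'$ be value measures, not necessarily homogeneous on these intervals, with*

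| | $P$ | $Q$ | $S$ |
|---|---|---|---|
| $w$ | $p$ | $0$ | $\sigma$ |
| $w'$ | $0$ | $y$ | $T-y$ |

*where $0\le\sigma<y\le T$ and $p\ge T+2y$. Fix two agents and a WPO and 2RM rule. In at least one of the two ways of assigning $w$ and $w'$ to these agents, the holder of $w$ receives at most $p$.*

*Proof.* Suppose not. Then Alice receives more than $p$ on $PQS$ when she holds $w$. Likewise, Bob receives more than $p$ on a copy $P'Q'S'$ in which the roles are exchanged. Put $\tau=(y-\sigma)/2$, and build the following cake with three additional slices $G,H,W$.

| | $P$ | $Q$ | $S$ | $Q'$ | $S'$ | $G$ | $H$ | $W$ |
|---|---|---|---|---|---|---|---|---|
| $v_A$ | $p$ | 0 | $\sigma$ | $y$ | $T-y$ | 0 | $\sigma+\tau$ | 0 |
| $v_B$ | 0 | $y$ | $T-y$ | 0 | $\sigma$ | $\tau$ | 0 | $T$ |

We pass through five cakes. The first assertion in each step follows from 2RM.

1. *From $P$ to $H$.* Alice receives more than $p$. Her value outside $P$ is $T+2\sigma+\tau<p$. So she obtains value both inside and outside $P$, and her piece contains $Q$. Bob receives at most $T-y+\sigma+\tau<T$.

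2. *From $Q$ to $H$.* Bob receives less than $T$. Giving him $QS$ would yield $T$, and would leave Alice $T+\sigma+\tau$. By WPO, she receives at least $T+\sigma+\tau$.

3. *From $Q$ to $W$.* Alice receives at least $T+\sigma+\tau$, so she misses at most $\sigma$ of her total value. Her piece therefore meets both $Q'$ and $H$. On either side of it, Bob receives at most $T$.

4. *From $Q'$ to $W$.* Bob receives at most $T$. Giving him $GHW$ would yield $T+\tau$, and would leave Alice $T$. By WPO, she receives at least $T$.

5. *The cake $P'Q'S'GHW$, obtained by attaching $P'$ on the left.* Alice receives at least $T$, so she misses at most $\sigma+\tau<y$. Her piece therefore meets $Q'$. Bob receives at most $\max(p,\ T+\sigma+\tau)=p$.

By 2RM, Bob receives at most $p$ on $P'Q'S'$, a contradiction. ∎

**Theorem 5.3.** *Let a rule be defined for all populations of two or three agents taken from a set of $2m$ potential agents. If it is WPO, 2RM and PM, then it guarantees no share larger than $1/(m+1)$ in two-agent problems.*

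One agent, Carl, will face a succession of opponents. Each opponent's piece must cover one more of Carl's valuable slices than the previous opponent's piece.

*Proof.* Put $D=5^{m+2}$ and $\pi_k=(m+1-k)D$, and let $M\ge(m+1)D$. The slices of the cake, from left to right, are
$$U_0;\quad Q_1,X_0,P_1;\quad Q_2,X_1,P_2;\quad\dots;\quad Q_m,X_{m-1},P_m;\quad X_m;\quad R_1,U_1;\quad\dots;\quad R_m,U_m .$$
The measure $w_0$ gives $M$ to each of $U_0,\dots,U_m$, gives $2$ to $X_0$, and gives $1/m$ to each $P_k$. For $1\le k\le m$, the measure $w_k$ is:

| | $Q_k$ | $P_k$ | $X_k$ | $R_k$ |
|---|---|---|---|---|
| $w_k$ | $5^k$ | $\pi_k$ | $2\cdot5^k$ | $2\cdot5^k$ |

All other values are zero. Let $C_k$ be the prefix of the cake that ends with $R_k$.

For $0\le k<m$, Lemma 5.1 applies to the cake $C_{k+1}$ with $(w,w')=(w_k,w_{k+1})$ and $Q=Q_{k+1}$. Indeed, $y=5^{k+1}$ and
$$T+2y=\pi_{k+1}+7\cdot5^{k+1}\le\pi_{k+1}+D .$$
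For $k=0$ we have $\sigma=3$ and $p=p_0:=M$. For $k\ge1$ we have $\sigma=4\cdot5^k$ and $p=p_k:=\pi_k+5^k$.

Say that $j$ *beats $i$ at level $k$* if $i$ receives at most $p_k$ when they share $C_{k+1}$, with $i$ holding $w_k$ and $j$ holding $w_{k+1}$. By the lemma, at each level, of any two agents at least one beats the other. There are $m(2m-1)$ pairs of agents, so some agent is beaten at level $0$ by at least $m$ others. Call him Carl. From now on he holds $w_0$.

Call another agent *$k$-strong* if, when she holds $w_k$ and shares $C_k$ with Carl, she receives at least $\pi_k+4\cdot5^k$. This is her value of everything except $Q_k$. Let $r_k=M+2+(k-1)/m$, which is Carl's value of everything to the left of $P_k$.

*Claim 1. Suppose Carl shares $C_{k+1}$ (or the whole cake, if $k=m$) with a $k$-strong agent holding $w_k$. Then he receives at most $r_k$.*

By 2RM she misses at most $5^k$ of her value. So her piece meets $R_k$. It also starts no later than the left end of $P_k$, since otherwise she would miss all of $Q_k$ and a part of $P_k$. To her left Carl finds at most $r_k$. To her right he finds only $U_k$, which is worth $M\le r_k$.

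*Claim 2. An agent who beats Carl at level $0$ is $1$-strong.*

Carl receives at most $M$ on $C_1$. A cut at the left end of $P_1$ would give him $M+2$, and would give the other agent all her value except $Q_1$. The claim follows from WPO.

*Claim 3. Let $1\le k<m$. If $i$ is $k$-strong, and an agent $j$ other than Carl beats $i$ at level $k$, then $j$ is $(k+1)$-strong.*

Let Carl, $i$ and $j$ share $C_{k+1}$, holding $w_0$, $w_k$ and $w_{k+1}$. By PM and Claim 1, Carl receives at most $r_k$. By PM and the assumption that $j$ beats $i$, agent $i$ receives at most $p_k$.

Now cut slightly to the right of the left end of $P_k$, and again at the left end of $P_{k+1}$. The first piece gives Carl more than $r_k$. The second gives $i$ almost $\pi_k+2\cdot5^k$, hence more than $p_k$. The third gives $j$ all her value except $Q_{k+1}$. By WPO the rule gives $j$ at least this much. By PM the same holds after $i$ leaves, which proves the claim.

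By Claim 2, at least $m$ agents are $1$-strong. Among the $k$-strong agents, at most one beats none of the others at level $k$. By Claim 3, the rest are $(k+1)$-strong. Hence some agent is $m$-strong.

When Carl shares the whole cake with her, Claim 1 gives him less than $M+3$ out of $(m+1)M+3$. Letting $M\to\infty$ completes the proof. ∎

**Corollary 5.1.** *A WPO, 2RM and PM rule guarantees no positive share in two-agent problems if (a) there are infinitely many potential agents, or (b) the rule is anonymous and there are at least three potential agents.*

*Proof.* Part (a) follows by letting $m\to\infty$. In (b), Lemma 5.1 and anonymity imply that every agent beats every other agent at every level. Choose Carl and two other agents. By Claims 2 and 3, both others are $k$-strong for all $k\le m$. So the bound $1/(m+1)$ holds for every $m$. ∎

## 6. Positive Results

### 6.1 Product-equitable rule: WPO + 2RM + share 1/3

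In this subsection there are two agents, Alice and Bob. When $i$ is one of them, $j$ is the other.

**Definition 6.1.** The *size* of an interval $S\subseteq C$ is $v_A(S)\,v_B(S)$. For $0\le\lambda\le V_AV_B$, the *claim* of agent $i$ at level $\lambda$ is
$$d_i(\lambda)=\min\{v_i(S): S\subseteq C\text{ is an interval of size at least }\lambda\}.$$
The *product-equitable rule* chooses the largest $\lambda$ for which $(d_A(\lambda),d_B(\lambda))$ is feasible, and gives each agent exactly her claim.

The minimum exists by compactness. Lemma 6.1 below shows that the claims are continuous in $\lambda$. Since the feasible set is closed and the claims at level $0$ are zero, the largest feasible level exists too.

**Example 6.1.** Consider the following cake.

| | 1 | 2 |
|---|---|---|
| $v_A$ | 1 | 1 |
| $v_B$ | 0 | 1 |

Let $\lambda\ge1$. Alice's worst interval of size $\lambda$ is a suffix, and $d_A(\lambda)=\lambda$. Bob's is a prefix, and $d_B(\lambda)=t$, where $t(1+t)=\lambda$. These claims are feasible exactly when $\lambda+t\le2$. So Alice receives $3-\sqrt3$ and Bob receives $\sqrt3-1$.

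The analysis uses an auxiliary function. For $t>0$, let
$$h_i(t)=\sup\{v_j(S): S\subseteq C\text{ is an interval with }v_i(S)<t\}.$$
This function is non-decreasing. It is positive, because $C$ can be split into finitely many intervals worth less than $t$ to $i$. We also have:

(P) *For $0<t\le V_i$, the shortest prefix worth $t$ to $i$ is worth at most $h_i(t)$ to $j$.*

Indeed, every shorter prefix is worth less than $t$ to $i$, and $v_j$ has no atoms.

**Lemma 6.1.** *For $t>0$ and $0\le\lambda\le V_AV_B$,*
$$d_i(\lambda)<t\iff t\,h_i(t)>\lambda. \tag{3}$$
*Moreover, $d_i$ is continuous, and $d_A(\lambda)\,d_B(\lambda)\le\lambda$.*

*Proof.* For $\lambda=0$ both sides of (3) hold, so let $\lambda>0$.

Suppose $d_i(\lambda)<t$, and let $S$ attain the minimum defining $d_i(\lambda)$. Then
$$t\,h_i(t)\ge t\,v_j(S)>v_i(S)v_j(S)\ge\lambda .$$

Conversely, suppose $t\,h_i(t)>\lambda$. Some interval $S$ has $v_i(S)<t$ and $t\,v_j(S)>\lambda$. If its size is at least $\lambda$, then $d_i(\lambda)<t$. Otherwise, expand it continuously to an interval $S'$ of size exactly $\lambda$. Then
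$$d_i(\lambda)\le v_i(S')=\lambda/v_j(S')\le\lambda/v_j(S)<t .$$
This proves (3).

The function $t\mapsto t\,h_i(t)$ is strictly increasing, so (3) gives $d_i(t\,h_i(t))=t$ for $0<t\le V_i$. Thus $d_i$ is a non-decreasing function onto $[0,V_i]$, and is therefore continuous.

Finally, an interval $S$ of size exactly $\lambda$ satisfies $d_A(\lambda)\le v_A(S)$ and $d_B(\lambda)\le v_B(S)$. Multiplying gives the last assertion. ∎

**Lemma 6.2.** *The product-equitable rule is WPO.*

*Proof.* If the chosen level is $V_AV_B$, each agent receives her entire value. Otherwise, suppose some division is strictly better for both agents. By continuity it also meets the claims at a slightly higher level, a contradiction. ∎

**Lemma 6.3.** *The product-equitable rule guarantees the share $1/3$.*

*Proof.* Suppose, without loss of generality, that Bob receives less than $V_B/3$. The chosen level is then below $V_AV_B$. By continuity there is a higher level $\lambda$ with $q:=d_B(\lambda)<V_B/3$. By (3),
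$$\lambda<(V_B/3)\,h_B(V_B/3)\le V_AV_B/3 .$$
Let $p=d_A(\lambda)$. We show that $(p,q)$ is feasible, contrary to the choice of the level.

If $p\le V_A/2$, Cut and Choose meets both claims. If $p>V_A/2$, then (3) gives $h_A(p)\le\lambda/p<2V_B/3$. Give Alice the shortest prefix worth $p$ to her. By (P), the remainder is worth more than $V_B/3$ to Bob. ∎

When the cake grows, new intervals appear and the claims at a fixed level may fall. The next lemma shows that such new intervals also create room for a gain. Primes refer to the larger cake.

**Lemma 6.4.** *Let $C$ be a sub-cake of $C'$, and let $(p,q)$ be feasible in $C$, with $p>0$. Then*
$$\bigl(p,\ q+h'_A(p)-h_A(p)\bigr)$$
*is feasible in $C'$.*

*Proof.* We may enlarge one end at a time, since the increments of $h_A(p)$ add up. By reflection, it suffices to treat $C=[0,c]$ and $C'=[0,c']$.

Put $\delta=h'_A(p)-h_A(p)$. Intersecting intervals with $C$ shows that $0\le\delta\le v_B([c,c'])$. We may assume $\delta>0$. Take a partition of $C$, with a cut at $x$, that gives the agents at least $p$ and $q$.

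If Bob has the right piece, add $[c,c']$ to it. He gains at least $\delta$.

Otherwise Bob has $[0,x]$ and Alice has $[x,c]$. Consider any interval $S\subseteq C'$ with $v_A(S)<p$ and $v_B(S)>h_A(p)$. It is not contained in $C$, so it reaches beyond $c$. It cannot contain Alice's piece, so it lies to the right of $x$. Since $\delta>0$, the supremum of $v_B(S)$ over these intervals is $h'_A(p)$. Therefore
$$v_B(C')=v_B([0,x])+v_B([x,c'])\ge q+h'_A(p).$$
Now let the agents change sides. Give Alice the shortest prefix worth $p$ to her. By (P), applied in $C$, it is worth at most $h_A(p)$ to Bob. The rest of $C'$ gives him at least $q+\delta$. ∎

**Lemma 6.5.** *The product-equitable rule is 2RM.*

*Proof.* Let $C$ be a sub-cake of $C'$. Let the rule choose level $\lambda$ and utilities $(p,q)$ on $C$, and level $\lambda'$ and utilities $(p',q')$ on $C'$. All four utilities are positive by Lemma 6.3. Since $d'_i(\lambda)\le d_i(\lambda)$, level $\lambda$ is feasible in $C'$. Hence $\lambda'\ge\lambda$.

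Suppose, without loss of generality, that $p'<p$. Since $(p,q)$ is feasible in $C'$, WPO gives $q'\ge q$. We claim that
$$\lambda'\ge\lambda\,q'/q. \tag{4}$$
This is already known if $q'=q$. If $q'>q$, take an interval $S\subseteq C$ attaining $d_B(\lambda)$. It has $v_B(S)=q<q'$ and $v_A(S)\ge\lambda/q$, so $h'_B(q')\ge\lambda/q$. By (3), $\lambda'\ge q'h'_B(q')$, and (4) follows.

Since $d'_A(\lambda')<p=d_A(\lambda)$, two more applications of (3) give $p\,h'_A(p)>\lambda'$ and $p\,h_A(p)\le\lambda$. Using (4) and then $pq\le\lambda$, we obtain
$$h'_A(p)-h_A(p)>\frac{\lambda'-\lambda}{p}\ge\frac{\lambda}{pq}\,(q'-q)\ge q'-q .$$
By Lemma 6.4, some division of $C'$ gives Alice at least $p>p'$ and gives Bob more than $q'$. This contradicts Lemma 6.2. ∎

The definition of the rule is symmetric in the two agents. Rescaling one measure multiplies all sizes by a common factor, so it only relabels the levels and rescales that agent's claims. Combining these observations with the lemmata and Theorem 5.1 gives the main result.

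**Theorem 6.1.** *For two agents, the product-equitable rule is WPO, 2RM, anonymous and scale-invariant, and it guarantees the share $1/3$. No WPO and 2RM rule guarantees more.*

**Remark 6.1.** If both densities are strictly positive, the outcome is Pareto-optimal. An agent who gained strictly from a Pareto improvement could pass a sliver to the other agent, which would contradict WPO.

### 6.2 Prefix rule: WPO + RM + PM + share 1/2 for pairs

Finally, we check that Theorem 5.3 needs both ends of the cake. We use the egalitarian-equivalent construction of Pazner and Schmeidler (1978), with prefixes as the reference bundles. For any population, the *prefix rule* chooses the largest $x\in[0,c]$ for which the vector $(v_i([0,x]))_i$ is feasible, and gives the agents these utilities.

**Proposition 6.1.** *The prefix rule is WPO, RM and PM. It guarantees the share $1/2$ in two-agent problems.*

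*Proof.* If $x=c$, every agent receives her entire value. Otherwise, a division that is strictly better for everybody would permit a larger $x$. This proves WPO.

Adding cake on the right or removing agents keeps $x$ feasible, so the chosen point can only move to the right. This proves RM and PM.

With two agents, let each mark a halving point, and let $z$ be the larger mark. Give $[z,c]$ to its owner and $[0,z]$ to the other agent. Each agent $i$ then has $v_i([0,z])\ge V_i/2$. Hence $x\ge z$, and both receive at least half. ∎

## 7. Conclusion and Future Work

The table compares the rules discussed above. An asterisk marks a share that cannot be improved by any rule having the properties marked "Yes" in that row.

| Rule | $n$ | WPO | RM | 2RM | PM | Share |
|---|---|---|---|---|---|---|
| exactly-proportional | any | No | Yes | Yes | Yes | $1/n$* |
| relative-equitable | any | Yes | No | No | Yes | $1/n$* |
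| absolute-equitable | any | Yes | Yes | Yes | Yes | $0$* |
| rightmost-mark | 2 | Yes | Yes | No | – | $1/2$* |
| prefix | any | Yes | Yes | No | Yes | $1/2$ for pairs* |
| **product-equitable** | 2 | Yes | Yes | Yes | – | $1/3$* |

For two agents and WPO rules, the best guarantee is $1/2$ if the cake grows at one end, $1/3$ if it grows at both ends, and $0$ if it can also grow in the middle. Once PM is added to 2RM, the absolute-equitable rule's lack of a guarantee for pairs is unavoidable.

We have not determined the best share of a WPO and 2RM rule for a fixed number $n\ge3$ of agents. Theorem 5.2 shows that it is below $1/n$, but we do not know whether it is positive. Lemma 6.4 relies on the two agents changing sides, and this argument does not cover an agent whose piece lies between two others.
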